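# False Minima of a Discretized Penalty Function for Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^2$ norm of the residual of a Cauchy problem, used by Dem'yanov, Giannessi and Karelin as an exact penalty term, has no stationary point other than the solution. We ask whether this property survives the Ritz method. We consider $\dot x=f(x)$ on $[0,T]$, where $f$ is smooth with bounded derivatives, with continuous splines of degree $k$ on a uniform mesh of small step $h$ and a weight $e^{-\gamma t}$. If $f$ is bounded and its flow expands at a rate at most $\mu\ne\gamma$, every stationary point has a small residual when $h^{2k}e^{(\mu-\gamma)T}$ is small. If a hyperbolic equilibrium repels at a rate $\sigma>\gamma$, then for almost every initial point near it there is a local minimum with residual bounded away from zero when $h^{2k}e^{(\sigma-\gamma)T}$ is large. For a class of scalar equations with $\mu=\sigma$ and $\gamma=0$ we find the exact critical value of $h^{2k}e^{\sigma T}$.

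**Key words:** Exact penalization, Cauchy problem, Ritz method, Local minima, Unstable equilibrium.

**Mathematics Subject Classification (2020):** 65K10, 65L60, 90C26.

## 1. Introduction

A penalty term is useful to a descent method if it can be decreased at every infeasible point. Dem'yanov, Giannessi and Karelin [1] showed that the $L^2$ norm of the residual $\dot x-f$ has this property: although it is not convex, its gradient vanishes at no infeasible point. They proposed to apply unconstrained numerical methods to the resulting penalty function. Residual functionals in function spaces have since been studied further (see [2–5]).

A numerical method, however, works in a finite-dimensional space. How fine must that space be for the residual to have no *false minima*, that is, local minima whose residual is not small? Experiments with neural networks show that minimization is often trapped near unstable equilibria [6], and that giving more weight to early times helps [7, 8]. We know of no theorem locating the onset of such traps.

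In this paper we locate it for splines on uniform meshes, with all integrals evaluated exactly. For $\dot x=\sin x$, $x(0)=\pi/2$, linear splines and no weight, false minima disappear only at
$$h\approx16.5\,e^{-T/2}\qquad(T\to\infty).$$
Yet the solution is bounded and exponentially stable, and the least residual is $O(h)$ uniformly in $T$.

Section 2 derives the discrete stationarity conditions. Section 3 excludes false stationary points under a bound on the expansion of the flow. Section 4 constructs false minima for initial points near an unstable hyperbolic equilibrium. The two conditions match up to constant factors when the equilibrium realizes the expansion bound. Section 5 gives the exact constant for a class of scalar equations.

## 2. The residual on a space of splines

Let $f:\mathbb R^n\to\mathbb R^n$ be of class $C^\infty$, and let each of its derivatives of order at least one be bounded. We fix and omit the parameter of [1], and consider
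$$\dot x=f(x),\qquad x(0)=x_0 .\tag{1}$$
Fix an integer $k\ge1$ and a number $\gamma\ge0$. Let $h\le1$, $T=Nh$, $t_j=jh$ and $I_j=[t_j,t_{j+1}]$. A *spline* is a continuous function which is a polynomial of degree at most $k$ on each cell $I_j$. Let $X_h$ be the set of splines with $x(0)=x_0$. Put
$$r=\dot x-f(x),\qquad \omega(t)=e^{-\gamma t},\qquad \varphi(x)=\Big[\int_0^T\omega|r|^2dt\Big]^{1/2}.\tag{2}$$
For $\gamma=0$ this is the functional of [1]. A *stationary point* is a critical point of $\varphi^2$ on $X_h$.

An asterisk denotes transposition, and $x_j=x(t_j)$, $p_j=p(t_j)$. Positive constants $C,c$, and those in $O(\cdot)$, never depend on $h$, $T$ or $j$.

On each cell let $\Pi$ be the orthogonal projection in $L^2(\omega\,dt)$ onto polynomials of degree less than $k$. Rescaling the cell to $[0,1]$ and subtracting a Taylor polynomial gives
$$\max_{I_j}|(g-\Pi g)^{(i)}|\le Ch^{l-i}\max_{I_j}|g^{(l)}|,\qquad0\le i\le l\le k.\tag{3}$$
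A pair $(x,p)$, with $x$ a spline and $p$ continuous, is called an *extremal* if on each cell
$$\dot x=\Pi\big(f(x)+p\big),\qquad\dot p=\gamma p-f'(x)^*r.\tag{4}$$

LEMMA 1. *Let $x\in X_h$ and $p_T\in\mathbb R^n$. The equality $\frac12(\varphi^2)'(x;v)=\omega(T)(p_T,v(T))$ holds for all splines $v$ with $v(0)=0$ if and only if there is an extremal $(x,p)$ with $p(T)=p_T$. In particular, stationary points correspond to $p(T)=0$.*

*Proof.* Define $p$ by the second equation of (4) and $p(T)=p_T$. For every piecewise smooth $V$,
$$\frac d{dt}\big[\omega(p,V)\big]=\omega\big(r,\dot V-f'(x)V\big)+\omega(p-r,\dot V).\tag{5}$$
Integrating with $V=v$, we see that the stated equality means $\int_0^T\omega(p-r,\dot v)\,dt=0$. This holds for all $v$ exactly when $\Pi(p-r)=0$, which is the first equation of (4). □

Without the projection we would have $r=p$, and $p(T)=0$ would force $r=0$. This is the argument of [1]. The next lemma measures the effect of $\Pi$. Put
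$$m_j=\max_{I_j}\big(|f(x)|+|p|\big),$$
and let $U_j=U(t_{j+1})$, where $\dot U=f'(x)U$ and $U(t_j)$ is the identity.

LEMMA 2. *Let $(x,p)$ be an extremal.*

*(a) On $I_j$ we have $|\dot x|+|\dot p|\le Cm_j$ and $|r-p|\le Chm_j$, where $C$ depends only on $k,\gamma$ and $\sup|f'|$.*

*(b) Let $m_j\le B$. With constants depending also on $B$, the derivatives of $x$ and $p$ of orders $1,\dots,k+2$ are $O(m_j)$ on $I_j$, and $r-p=O(h^km_j)$. For every smooth $V$ on $I_j$,*
$$\int_{I_j}\omega\big(r,\dot V-f'(x)V\big)dt=\big[\omega(p,V)\big]_{t_j}^{t_{j+1}}+O\big(\omega(t_j)h^{2k+1}m_j\max|V^{(k+1)}|\big).\tag{6}$$
*Moreover,*
$$p_j=e^{-\gamma h}U_j^*p_{j+1}+O(h^{2k+1}m_j).\tag{7}$$

*Proof.* Put $u=f(x)+p$, so that $p-r=u-\Pi u$. By (3) and (4), the functions $\dot x,r,\dot p,\dot u$ are successively seen to be $O(m_j)$. Now (3) with $l=1$ gives (a).

Suppose that the derivatives of $x,p$ of orders $1,\dots,i$ are $O(m_j)$. Since $m_j\le B$, the chain rule gives $u^{(i)}=O(m_j)$. Hence $x^{(i+1)}=(\Pi u)^{(i)}=O(m_j)$ by (3); for $i\ge k$ this derivative is zero. The second equation of (4) then gives $p^{(i+1)}=O(m_j)$. This proves the derivative bounds, and (3) gives $r-p=O(h^km_j)$.

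Since $\Pi(p-r)=0$, we may replace $\dot V$ by $\dot V-\Pi\dot V$ when integrating the last term of (5). Thus (6) follows from (3). Taking $V=U(t)v$ with $v\in\mathbb R^n$ gives (7). □

## 3. Absence of false stationary points

We say that the flow *expands at a rate at most* $\mu$ if there is a $C^1$ field $G(x)$ of symmetric positive definite matrices, with $G,G^{-1},G'$ bounded, such that
$$Gf'+f'^*G+G'[f]\le2\mu G.\tag{8}$$
Here $G'[f]$ is the derivative of $G$ in the direction $f$. For $n=1$ it suffices that $f'\le\mu$.

THEOREM 1. *Let (8) hold with $\mu\ne\gamma$, and let $B>0$. There are $h_0,c,C>0$, independent of $x_0$, with the following property. If*
$$h\le h_0,\qquad h^{2k}e^{(\mu-\gamma)T}\le c,$$
*then every stationary point with $\max_t|f(x(t))|\le B$ satisfies*
$$|r(t)|+|p(t)|\le C\big(h^k+h^{2k}e^{(\mu-\gamma)(T-t)}\big).\tag{9}$$

If $f$ is bounded, this covers all stationary points. If $\gamma>\mu$, it gives $|r|\le Ch^k$ for small $h$ and every $T$.

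*Proof.* Put $a_j=|G(x_j)^{-1/2}p_j|$ and $b=\mu-\gamma$. Then $a_N=0$.

Suppose that $a_{j+1}\le1$. Lemma 2(a) gives $m_j\le C+Chm_j$, so $m_j$ is bounded for small $h$. By Lemma 2(b), $|\dot p|\le C(|p|+h^k)$. Hence
$$|r|+|p|\le C(a_{j+1}+h^k)\quad\text{on }I_j.\tag{10}$$
If $\dot v=f'(x)v$, then (8) and $\dot x=f(x)+r$ imply
$$\frac d{dt}(G(x)v,v)\le(2\mu+C|r|)(G(x)v,v).$$
This bounds the norm of $G(x_{j+1})^{1/2}U_jG(x_j)^{-1/2}$, and hence that of its transpose. By (7) and (10),
$$a_j\le\exp\big(h(b+C_1a_{j+1}+C_1h^k)\big)a_{j+1}+C_1h^{2k+1}.\tag{11}$$
Put $D=2C_1/|b|$. We use backward induction.

Let $b<0$. If $a_{j+1}\le Dh^{2k}$ and $h$ is small, the exponential in (11) is at most $1-|b|h/2$. Hence $a_j\le Dh^{2k}$.

Let $b>0$ and $Dc\le1$. Suppose that $a_i\le Dh^{2k}e^{b(T-t_i)}$ for all $i>j$. Then, for small $c$,
$$C_1\sum_{i>j}h(a_i+h^k)\le C_1\big(Dc/b+\sqrt c\,Te^{-bT/2}\big)\le\log2 .$$
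Iterating (11), we obtain
$$a_j\le2C_1h^{2k}\sum_{i=j}^{N-1}he^{b(t_i-t_j)}\le Dh^{2k}e^{b(T-t_j)}.$$
In both cases (9) follows from (10). □

## 4. False minima: the case of a hyperbolic equilibrium

Let $f(0)=0$. Assume that $M=f'(0)$ has no eigenvalue on the imaginary axis and at least one with positive real part. Let $\pi_+,\pi_-$ be the unstable and stable spectral projections. Choose $\sigma,\nu>0$ such that
$$|e^{-Mt}\pi_+|\le Ce^{-\sigma t},\qquad|e^{Mt}\pi_-|\le Ce^{-\nu t}\qquad(t\ge0).\tag{12}$$
One may take for $\sigma$ the least positive real part of an eigenvalue if the eigenvalues with that real part are semisimple. Any smaller positive number is always admissible.

THEOREM 2. *Under these assumptions let $0\le\gamma<\sigma$. There are $s,h_0>0$ such that, for every $x_0$ with $|x_0|\le s$ outside the local stable manifold, there are $C_0,\delta>0$ with the following property. If*
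$$h\le h_0,\qquad h^{2k}e^{(\sigma-\gamma)T}\ge C_0,$$
*then $\varphi$ has a local minimizer on $X_h$ with $\varphi\ge\delta$ and $\sup|r|\ge\delta$.*

The idea is that a curve can pay a fixed price to approach the equilibrium and wait there. Leaving it just before time $T$ lowers $\varphi^2$ by about $e^{-\sigma T}$, but a spline represents the departure only at a cost of about $h^{2k}e^{-\gamma T}$.

For the proof put $\beta=\sigma-\gamma$, choose
$$0<\alpha<\min\{\beta,\nu\},\qquad\gamma<\kappa<\min\{\sigma,\gamma+\nu\},$$
and set $\theta(t)=e^{-\alpha t}+e^{-\kappa(T-t)}$. Let $\zeta$ be a smooth function with compact support, equal to one on the unit ball, and let
$$\tilde f(x)=Mx+\zeta(x/\rho)\big(f(x)-Mx\big).$$
Then $\tilde f=f$ for $|x|\le\rho$, and $|\tilde f'-M|\le C\rho$ everywhere.

LEMMA 3. *For sufficiently small $\rho$ there are $h_0,s_0,C_0>0$ with the following property. Let $h\le h_0$, $0<s\le s_0$, $T\ge1$, and let $(x,p)$ be an extremal for $\tilde f$ with*
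$$|x(0)|\le s,\qquad|\pi_+x(T)|\le s,\qquad\pi_-^*p(T)=0.$$

*(a) We have $|x|+|p|\le Cs\theta\le\rho/2$, with $C$ independent of $s$.*

*(b) If also $(p(T),x(T))\le0$ and $h^{2k}e^{\beta T}\ge C_0$, then $|\pi_+x(T)|<s$.*

*Proof.* (a) Put $S=\max\big((|x|+|p|)/\theta\big)$ and $\eta=\rho+h$. By Lemma 2(a),
$$\dot x=Mx+p+O(\eta S\theta),\qquad\dot p=(\gamma-M^*)p+O(\eta S\theta).$$
Forward convolution with an exponential decaying faster than $e^{-\alpha t}$ maps $\theta$ to $O(\theta)$. So does backward convolution with an exponential decaying faster than $e^{-\kappa t}$. Integrating $\pi_+^*p$ forward and $\pi_-^*p$ backward therefore gives
$$p(t)=e^{(\gamma-M^*)t}w+O(\eta S\theta),\qquad w=\pi_+^*p(0).$$
Insert this in
$$\pi_+x(0)=e^{-MT}\pi_+x(T)-\int_0^Te^{-Mt}\pi_+\big(p+O(\eta S\theta)\big)dt$$
and take the scalar product with $w$. Since $T\ge1$,
$$c|w|^2\le\int_0^Te^{\gamma t}|e^{-M^*t}w|^2dt\le C|w|(s+\eta S).$$
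Thus $|p|\le C(s+\eta S)\theta$. Integrating $\pi_-x$ forward and $\pi_+x$ backward gives the same bound for $x$. Hence $S\le C(s+\eta S)$. Choosing $\rho,h_0$ and then $s_0$ small proves (a). In particular, $(x,p)$ is an extremal for $f$.

(b) We first improve the bound on $p$ at the nodes. Put $n_j=\max_{I_j}(|x|+|p|)$, so that $\sum_j hn_j\le Cs$. Since $U_j=e^{Mh}+O(hn_j)$, (7) gives
$$p_j=e^{(M^*-\gamma)h}p_{j+1}+b_j,\qquad|b_j|\le Chn_j\big(|p_{j+1}|+h^{2k}\big).$$
Solving forward for $\pi_+^*p_j$ and backward for $\pi_-^*p_j$, we get
$$|p_j|\le Cse^{-\beta t_j}+C\sum_{i<j}e^{-\beta(t_j-t_i)}|b_i|+C\sum_{i\ge j}|b_i|.$$
Let $d_j=e^{-\beta t_j}+h^{2k}$ and $W=\max_j|p_j|/d_j$. Then $|b_i|\le Chn_i(W+1)d_i$. Also $e^{-\beta(t_j-t_i)}d_i\le d_j$ for $i<j$, and $d_i\le d_j$ for $i\ge j$. Therefore $W\le Cs(W+2)$, and for small $s_0$,
$$|p_j|\le Cs\big(e^{-\beta t_j}+h^{2k}\big).\tag{13}$$

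Next we bound the residual near $T$ from above. Let $L\ge1$ be chosen later; the constants $C,c$ below do not depend on it. Let $\tau$ be a node in $[T-L-1,T-L]$. The hypothesis implies $T\ge\beta^{-1}\log C_0$. So, if $C_0$ is large in terms of $L$, then $\tau\ge0$, $e^{-\beta\tau}\le h^{2k}$ and $e^{-\alpha\tau}\le e^{-\kappa(L+1)}$. By (a) and (13),
$$|p_j|\le Csh^{2k},\qquad n_j\le Cse^{-\kappa(T-t_j)}\qquad(t_j\ge\tau).$$
Apply (6) with $V=x$, for which the remainder vanishes. With $g=f(x)-f'(x)x$ we obtain
$$\int_\tau^T\omega\big(|r|^2+(r,g)\big)dt=\big[\omega(p,x)\big]_\tau^T\le C\omega(T)s^2h^{2k}e^{-(\kappa-\gamma)L}.\tag{14}$$
On $I_j$ the function $g$ and its first $k$ time derivatives are $O(n_j^2)$. Let $\dot V=f'(x)V+g$ and $V(t_j)=0$. Then $V=O(hn_j^2)$ and $V^{(k+1)}=O(n_j^2)$, so (6) gives
$$\Big|\int_{I_j}\omega(r,g)\,dt\Big|\le C\omega(t_j)hn_j^2\big(|p_{j+1}|+h^{2k}n_j\big).$$
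The sum over $t_j\ge\tau$ is at most $C\omega(T)s^3h^{2k}$, because $2\kappa>\gamma$. Together with (14), this yields
$$\int_\tau^T|r|^2dt\le Cs^2h^{2k}\big(e^{-(\kappa-\gamma)L}+s\big).\tag{15}$$

Suppose now that $|\pi_+x(T)|=s$. Since $|\dot x|\le Cs$, we have $|x|\ge cs$ on $[T-\ell,T]$, for some $\ell\in(0,1]$ independent of $s,h,L$. On a cell $I_j$ in this interval let $\dot y=f(y)$, $y(t_j)=x_j$. Then
$$y^{(k+1)}=M^{k+1}x_j+O\big((s+h)|x_j|\big),$$
and $M$ is invertible. For small $s,h$, the finite difference of $y$ of order $k+1$ and step $h/(k+1)$ therefore has norm at least $csh^{k+1}$. The same difference of $x$ is zero. By Gronwall's inequality,
$$csh^{k+1}\le\max_{I_j}|x-y|\le Ch^{1/2}\Big[\int_{I_j}|r|^2dt\Big]^{1/2}.$$
For $h\le\ell/2$ there are at least $\ell/(2h)$ such cells. Hence $\int_\tau^T|r|^2dt\ge cs^2h^{2k}$. This contradicts (15) when $L$ is large and $s_0$ is small. □

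*Proof of Theorem 2.* Take $s=s_0$. Minimize the functional (2), formed with $\tilde f$, over $x\in X_h$ subject to $|\pi_+x(T)|\le s$. Sublevel sets are bounded by Gronwall's inequality, so a minimizer exists.

By the multiplier rule and Lemma 1, any minimizer belongs to an extremal with $p(T)=-\lambda\pi_+^*\pi_+x(T)$ for some $\lambda\ge0$. Thus $\pi_-^*p(T)=0$ and $(p(T),x(T))\le0$. By Lemma 3, the constraint is inactive and $|x|\le\rho/2$. So $x$ is a local minimizer of the original $\varphi$ on $X_h$.

By the stable manifold theorem, for small $\rho$ the solution of (1) reaches the sphere $|x|=\rho$ at some time $t_*$. Enlarge $C_0$ so that $T\ge t_*$. Gronwall's inequality gives $\rho/2\le C\int_0^{t_*}|r|\,dt$, which implies both lower bounds. □

## 5. The exact threshold: the case of a scalar equation

Let $n=1$ and $\gamma=0$. Assume that $f$ is bounded, $f(0)=0$ and $f'(0)=\sigma>0$. Let $J$ be the largest open interval containing $0$ on which $f$ has no other zero, and let $x_0\in J$, $x_0>0$. Put
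$$\xi(x)=x\exp\int_0^x\Big(\frac\sigma{f(y)}-\frac1y\Big)dy\qquad(x\in J),$$
$$f_0=f,\qquad f_{i+1}=f_i'f,\qquad c_k=\frac{(k!)^2}{(2k)!\,(2k+1)!}.$$

THEOREM 3. *Assume in addition that $f'\le\sigma$ on $\mathbb R$ and $b:=\sup J<\infty$. Define the positive number*
$$\Lambda_*=\frac{4\sigma^2\xi(x_0)}{c_k}\,\inf_{0<X<b}\frac{\xi(X)}{f_k(X)^2}.\tag{16}$$
*Let $h\to0$ and $T\to\infty$ along a sequence with $h^{2k}e^{\sigma T}\to\Lambda\in[0,\infty]$.*

*(a) If $\Lambda<\Lambda_*$, then $\sup|r|\to0$ uniformly over all stationary points.*

*(b) If $\Lambda>\Lambda_*$, then eventually $\varphi$ has local minimizers on $X_h$ with $\varphi^2\to4\int_0^{x_0}f(y)\,dy$, whereas $\min_{X_h}\varphi=O(h^k)$.*

We need two lemmas, neither of which uses the additional assumptions of the theorem. Put $q=p+2f(x)$. Along an extremal, Lemma 2(a) gives
$$\dot p=-f'(x)p+O(hm_j),\qquad\dot q=f'(x)q+O(hm_j).\tag{17}$$
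As $h\to0$, extremals with $p$ and $x(0)$ bounded have subsequences converging locally uniformly to solutions of
$$\dot x=f(x)+p,\qquad\dot p=-f'(x)p.\tag{18}$$
For (18) the product $pq$ is constant. If it is zero, then either $p\equiv0$ and $\dot x=f(x)$, or $q\equiv0$ and $\dot x=-f(x)$.

Let $Y_i(x,p)$ be the $i$th derivative of $f(x)+p$ along (18). Note that $Y_k(x,0)=f_k(x)$.

LEMMA 4. *Along extremals with uniformly bounded $p$, the values of $pq-c_kh^{2k}Y_k(x,p)^2$ at any two nodes differ by $O(Th^{2k+1})$.*

*Proof.* Put $u=f(x)+p$. Then (4) becomes $\dot x=\Pi u$, $\dot u=f(x)f'(x)$, and $pq=u^2-f(x)^2$. Hence
$$[pq]_{t_j}^{t_{j+1}}=2\int_{I_j}\dot u\,(u-\Pi u)\,dt=2\int_{I_j}(\dot u-\Pi\dot u)(u-\Pi u)\,dt.$$
By the formula for the norm of a Legendre polynomial, the squared distance in $L^2(0,h)$ from $t^k/k!$ to polynomials of lower degree is $c_kh^{2k+1}$. Taylor's formula and Lemma 2 thus give
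$$[pq]_{t_j}^{t_{j+1}}=2c_kh^{2k+1}u^{(k)}(t_j+)\,u^{(k+1)}(t_j+)+O(h^{2k+2}).$$
By (3), $x^{(i)}=u^{(i-1)}+O(h)$ for $1\le i\le k$. Differentiating $\dot u=f(x)f'(x)$, we find inductively that $u^{(i)}=Y_i(x,p)+O(h)$ for $i\le k+1$. Also $\frac d{dt}Y_k(x,p)=Y_{k+1}(x,p)+O(h)$. So the increment of $pq$ over a cell equals that of $c_kh^{2k}Y_k^2$ up to $O(h^{2k+2})$. Summation completes the proof. □

LEMMA 5. *Let $T\to\infty$ and $hT\to0$. Let $(x,p)$ be extremals with $x(0)=x_0$, $x(T)\to X$ and $p(T)\to0$, such that for some fixed $\alpha>0$*
$$|x|+|p|\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big).\tag{19}$$
*Then $X\in J$, and at a node $\tau$ nearest to $T/2$,*
$$e^{\sigma T}p(\tau)q(\tau)\to-4\sigma^2\xi(x_0)\xi(X).\tag{20}$$
*Suppose further that $h^{2k}e^{\sigma T}\to\Lambda<\infty$. Then*
$$e^{\sigma T}p(T)q(T)\to\Lambda c_kf_k(X)^2-4\sigma^2\xi(x_0)\xi(X),\tag{21}$$
*and $X\ne0$ if $p(T)\ge0$ along the sequence.*

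*Proof.* Every limit of $(x,p)$ on $[0,\infty)$ solves (18) and tends to zero. Since $f(x_0)>0$, it is the solution with $q\equiv0$ and $\dot x=-f(x)$. In particular, $p(0)\to-2f(x_0)$. The limit of $(x,p)(T+\cdot)$ on $(-\infty,0]$ has $p\equiv0$, ends at $X$, and tends to zero at $-\infty$. Hence $X\in J$.

Put $D(t)=\exp\int_0^tf'(x(t'))\,dt'$. By (19), $c\le D(t)e^{-\sigma t}\le C$. Dominated convergence at the two ends gives
$$D(T)e^{-\sigma T}\to\exp\Big(\int_0^{x_0}\frac{f'-\sigma}f\,dy+\int_0^X\frac{f'-\sigma}f\,dy\Big)=\frac{f(x_0)}{\sigma\xi(x_0)}\cdot\frac{f(X)}{\sigma\xi(X)},\tag{22}$$
where the last factor is one if $X=0$.

Let $S$ be the maximum of $(|p|+|q|)/(e^{-\sigma t}+e^{-\sigma(T-t)})$. In (17) integrate $Dp$ forward and $q/D$ backward. This gives $S\le C+ChTS$, so $S$ is bounded. The same integrations now give
$$D(\tau)p(\tau)=p(0)+O(hT),\qquad\frac{D(T)}{D(\tau)}\,q(\tau)=q(T)+O(hT).$$
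Thus $D(T)p(\tau)q(\tau)\to-4f(x_0)f(X)$, and (22) yields (20).

The values of $Y_k$ at $\tau$ and $T$ tend to $0$ and $f_k(X)$, respectively. So (21) follows from (20) and Lemma 4.

Finally, iterating (7), we obtain
$$p(0)=D(T)p(T)+O\Big(h^{2k}e^{\sigma T}\sum_jhe^{-\sigma(T-t_j)}m_j\Big).$$
If $X=0$, the limit at the right end is identically zero, so the sum tends to zero. Then $p(T)\ge0$ contradicts $p(0)\to-2f(x_0)$. □

*Proof of Theorem 3.* Take $\rho,s_0$ from Lemma 3, with $[-\rho,\rho]\subset J$, and fix $0<s\le\min\{s_0,\rho/2\}$. Here $\pi_-=0$. Thus Lemma 3(a) applies on any union of consecutive cells of length at least one on which $|x|\le s$. Note also that $\Lambda<\infty$ implies $hT\to0$. We pass to subsequences freely.

(a) Suppose that $\Lambda<\infty$ and that there are stationary points with $\sup|r|\ge\delta>0$. We show that $\Lambda\ge\Lambda_*$.

Theorem 1, with $\mu=\sigma$, applies on $[L,T]$ for a suitable bounded node $L$. On $[0,L]$, Lemma 2(a) and Gronwall's inequality bound $p$. Hence
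$$|p(t)|\le C(h^k+e^{-\sigma t})\qquad(0\le t\le T).$$
Since $r-p=O(h^k)$, the limit on $[0,\infty)$ has $p\not\equiv0$ and $p\to0$. Therefore it has $q\equiv0$, and its $x$-component decreases from $x_0$ to zero.

Choose a bounded node $t'$ with $|x(t')|<s/4$. Let $T'$ be the first later node with $|x|\ge s/2$, or let $T'=T$ if there is none. Then $T'\to\infty$ and $p(T')\to0$. Lemma 3(a) on $[t',T']$ gives (19) with $T'$ in place of $T$.

If $T'<T$, then $|x(T')|\to s/2$, and (20) gives $|pq|\ge ce^{-\sigma T'}$ at some node. But Lemma 4 and $p(T)=0$ give $|pq|\le Ch^{2k}\le Ce^{-\sigma T}$ at all nodes. So $T-T'$ is bounded in every case, and (19) holds on $[0,T]$.

Lemma 5 now gives $X\ne0$ and $\Lambda c_kf_k(X)^2=4\sigma^2\xi(x_0)\xi(X)$. Hence $X\in(0,b)$ and $\Lambda\ge\Lambda_*$.

(b) If $\Lambda=\infty$, let $K=[-s,s]$. Otherwise let $K=[0,X_1]$, where $X_1\in(0,b)$ satisfies
$$\Lambda c_kf_k(X_1)^2>4\sigma^2\xi(x_0)\xi(X_1).\tag{23}$$
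Let $K'$ be the convex hull of $K\cup\{x_0\}$. Modify $f$ outside a neighbourhood of $K'$ so that it has the sign of $x$ and is bounded away from zero outside each neighbourhood of $0$. We keep $f$ and its derivatives bounded. Put $F(x)=\int_0^xf(y)\,dy$, and let $x$ minimize the modified $\varphi$ on $X_h$ subject to $x(T)\in K$.

The solution of $\dot y=-f(y)$, $y(0)=x_0$, decays exponentially. Comparison with its piecewise linear interpolant gives $\varphi^2(x)\le4F(x_0)+o(1)$. Since
$$\varphi^2(x)=\int_0^T\big(\dot x^2+f(x)^2\big)dt-2F(x(T))+2F(x_0),$$
the integral of $f(x)^2$ is bounded. Hence $x(\tau)\to0$ for some $\tau\in[T/3,2T/3]$. We also have
$$\varphi^2(x)=4F(x_0)-4F(x(\tau))+\int_0^\tau(\dot x+f(x))^2dt+\int_\tau^Tr^2dt.$$
So both integrals in this formula tend to zero, and $\varphi^2(x)\to4F(x_0)$.

Now
$$-r^2\le4\frac d{dt}F(x)\le(\dot x+f(x))^2.$$
Thus $F(x)$ can increase only by $o(1)$ on $[0,\tau]$, and can decrease only by $o(1)$ on $[\tau,T]$. It follows that $x$ stays within $o(1)$ of $K'$, where $f$ was not modified. Since $\int_0^Tf(x)^2dt$ is bounded, it also follows that, for a suitable bounded node $L$, eventually $|x|\le s$ on $[L,T-L]$.

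By Lemma 1, $x$ belongs to an extremal. Moreover, $p(T)\ge0$ if $x(T)$ is the left end of $K$, $p(T)\le0$ if it is the right end, and $p(T)=0$ otherwise. We have $|\dot p|\le C|r|$, and $p,r$ have equal integrals over each cell. So, on any union of consecutive cells of length between 1 and 2, $\max|p|$ is at most $C$ times the $L^2$ norm of $r$ there. Therefore $p$ is bounded and $p(T)\to0$.

If $\Lambda=\infty$, then $|x|\le s+o(1)\le\rho$ on $[L,T]$. Lemma 3(b) on this interval gives $|x(T)|<s$.

If $\Lambda<\infty$, Lemma 3(a) on $[L,T-L]$ gives (19). The last assertion of Lemma 5 excludes $x(T)=0$ along any subsequence. If $x(T)=X_1$ along a subsequence, then eventually $p(T)q(T)\le0$, contrary to (21) and (23).

In both cases the constraint is eventually inactive, so $x$ is a local minimizer of the original $\varphi$.

Finally, the solution $y$ of (1) satisfies $|y^{(k+1)}|\le Cf(y)$ and $\int_0^\infty f(y)^2dt\le\int_0^bf(z)\,dz$. Since $f(y)$ varies by a bounded factor on each cell, its spline interpolant has $\varphi=O(h^k)$. □

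*Remark 1.* Several devices used above are known. The duality argument behind (6) is that of nodal superconvergence [9]. Lemma 4 gives a modified Hamiltonian in the sense of [10]. Completing the square along the reversed flow is standard in the theory of large deviations [11]. Exponential weights related to Lyapunov exponents were advocated in [8], where the criterion is final accuracy under a model of computational cost.

*Remark 2.* For $f=\sin x$ we have $\sigma=1$ and $\xi(x)=2\tan(x/2)$. For $k=1$ the infimum in (16) is attained at $\cos X=(1+\sqrt{33})/8$. Hence $\Lambda_*\approx272.5\tan(x_0/2)$ for $0<x_0<\pi$, which gives the example in the Introduction.

*Remark 3.* Suppose that $\mu=\sigma$, that $x_0$ is as in Theorem 2, and that $h$ is small and fixed. Then $\gamma=\sigma$ is the critical weight. Below it, false minima exist for all large $T$. Above it, the stationary points covered by Theorem 1 have residual $O(h^k)$ for every $T$.

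An example is the pendulum $\dot x_1=x_2$, $\dot x_2=-dx_2-\sin x_1$, with $d\ge0$. Put $a=(1+d^2/4)^{1/2}$. The form $(Gv,v)=a^2v_1^2+(v_2+dv_1/2)^2$ satisfies (8) with $\mu=a-d/2$, which is the positive eigenvalue at the saddle $(\pi,0)$. Here $f$ is unbounded, so the restriction $|f(x)|\le B$ of Theorem 1 remains.

*Remark 4.* A large penalty parameter does not remove these minima. In the proof of Theorem 2, all minimizers lie in the bounded open subset of $X_h$ defined by $\max|x|<\rho$ and $|\pi_+x(T)|<s$. The minimum of $\varphi$ on its boundary is strictly larger than the minimum inside. Hence, for every continuous cost $\phi$ and all large $\lambda$, the penalty function $\phi+\lambda\varphi$ has a local minimizer in this set, and there $\varphi\ge\delta$.

*Remark 5.* We have not treated nonuniform meshes or the borderline cases $\gamma=\mu$ and $\Lambda=\Lambda_*$. When $\mu>\sigma$, Theorems 1 and 2 leave a gap between the two exponents.
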